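# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR PLUG-IN ESTIMATORS OF SMOOTH DENSITY FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grübel (1994) proved that histogram and kernel plug-in estimators of $\int\phi(f(x))dx$ are asymptotically normal at rate $\sqrt n$. His theorems require that $\phi(0)=0$, that $\phi''$ and $f$ are bounded, that $f$ (and, for kernels, $f'$) satisfies a weighted Lipschitz condition, and that the cell size or bandwidth $h$ satisfies $nh^4\to0$ and $nh^2\to\infty$. We obtain both theorems from one argument that uses Taylor's formula, two variance bounds and the classical central limit theorem. The kernel may be any square integrable probability density on $[-1,1]$, and the condition on $f'$ is not needed.

*Key words and phrases*: Asymptotic linearity, density functionals, doubly stochastic weights, histogram, kernel estimator.

## 1. Introduction

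Suppose that independent observations $X_1,X_2,\dots$ come from a bounded density $f$ on $\mathbb R$, and that

$$\theta=\int\phi(f(x))dx \tag{1.1}$$

is estimated by putting a density estimate in the place of $f$. The known function $\phi:[0,\infty)\to\mathbb R$ is taken to be differentiable, with

$$\phi(0)=0,\qquad |\phi'(u)-\phi'(v)|\le L|u-v|\quad\text{for all }u,v\ge0. \tag{1.2}$$

By the mean value theorem this covers the functions considered by Grübel (1994), which are continuous, vanish at $0$ and have a bounded continuous second derivative on $(0,\infty)$.

Grübel's main result, his Theorem 2.1, concerns histograms. If $f$ satisfies the weighted Lipschitz condition (2.3) below and the cell size satisfies $nh^4\to0$ and $nh^2\to\infty$, then $\sqrt n$ times the estimation error is asymptotically normal. His proof passes through covering numbers, stochastic equicontinuity, the empirical central limit theorem and an almost sure representation. His Theorem 2.2, on kernel estimators, has a separate proof that also uses symmetry of the kernel and a condition on $f'$.

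Kernel plug-in estimators for wider classes of functionals are studied by Goldstein and Messer (1992) and by Mason *et al.* (2010); the latter use McDiarmid's inequality. The most elementary general scheme known to us is the one in Sections 4 and 5.1 of Ichimura and Newey (2015). It linearizes the functional at $f$ and controls the remainder by a rate of convergence for the density estimator. The fluctuation of the linear term is handled by a second moment. The linear term also has a bias, which requires an argument of its own, based on the order of the kernel and the smoothness of a convolution; see Bickel and Ritov (2003) and, for $\int f^2$, Giné and Nickl (2008).

The proof below needs neither empirical process theory nor this bias argument. We compare the estimated density at $x$ with the true density at a *second* point $y$, and integrate over both points against the weight function that defines the estimator. The resulting linear term has mean exactly zero, for histograms and kernels alike. The smoothness of $f$ enters through a single pointwise inequality.

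Several ingredients are borrowed. Expanding about the mean of the estimator is what Grübel does for histograms, and the variance bound for the quadratic remainder is also in his proof. The second moment treatment of the linear term is standard; it appears in Ichimura and Newey (2015) and in the proof of Theorem 1 of Giné and Nickl (2008). A common notation for histograms and kernel estimators can be found in Walter and Blum (1979). Integration against a doubly stochastic weight is the classical way to show that averaging decreases convex functionals, see Hardy *et al.* (1952). A related comparison between the entropies of a density and its smoothed version is made in Section 3.1 of Han *et al.* (2020). Our contribution is to combine these so that one short calculation proves both of Grübel's theorems.

Section 2 contains the theorems and their proofs. Section 3 comments on the error terms and on the limits of the method.

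## 2. Main results

For each $h>0$ let $k_h:\mathbb R^2\to[0,\infty)$ be a measurable weight function. We require that, for all $x$ and $y$,

$$\int k_h(x,z)dz=\int k_h(z,y)dz=1, \tag{2.1}$$

$$k_h(x,y)=0\ \text{ if }|x-y|>h,\qquad \int k_h(z,y)^2dz\le\frac ch, \tag{2.2}$$

where the constant $c$ does not depend on $h$. Put

$$\hat f_{nh}(x):=\frac1n\sum_{i=1}^nk_h(x,X_i),\qquad \hat\theta_{nh}:=\int\phi(\hat f_{nh}(x))dx.$$

The histogram with cells $((l-\frac12)h,(l+\frac12)h]$, $l\in\mathbb Z$, is of this form: let $k_h(x,y)$ be $1/h$ if $x$ and $y$ lie in the same cell and $0$ otherwise. Then (2.1) and (2.2) hold with $c=1$.

The densities $f$ and $\hat f_{nh}$ are square integrable, and $|\phi(u)|\le|\phi'(0)|u+Lu^2/2$. Hence the integrals defining $\theta$ and $\hat\theta_{nh}$ converge absolutely.

The weighted Lipschitz condition asks for a $\delta>0$ and a function $g$ with $\|g\|_2^2=\int g(y)^2dy<\infty$ such that

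$$|f(z)-f(y)|\le|z-y|\,g(y)\qquad\text{whenever }|z-y|<\delta. \tag{2.3}$$

Grübel also takes $g$ to be bounded, which we do not need. His Theorem 2.1 is therefore contained in the histogram case of the next result. For bounded measurable $\psi$ we write

$$Z_n(\psi):=\frac1{\sqrt n}\sum_{i=1}^n\bigl(\psi(X_i)-E\psi(X_1)\bigr).$$

**THEOREM 2.1.** *Let $\phi$ satisfy (1.2), let $f$ be bounded and satisfy (2.3), and let $\hat f_{nh}$ be the histogram or any other estimator whose weights satisfy (2.1) and (2.2). If $nh_n^4\to0$ and $nh_n^2\to\infty$, then*

$$\sqrt n(\hat\theta_{nh_n}-\theta)\to_{\rm distr}N(0,\sigma^2),\qquad\sigma^2=\operatorname{var}(\phi'(f(X_1))).$$

**PROOF.** Write $h$, $k$, $\hat f$, $\hat\theta$ without indices, and take $n$ so large that $2h<\delta$. Let

$$\bar f(x):=E\hat f(x)=\int k(x,z)f(z)dz.$$

If $k(x,y)>0$, then $\bar f(x)$ is an average of values $f(z)$ with $|z-y|\le2h$. So (2.3) gives

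$$|\bar f(x)-f(y)|\le2h\,g(y)\qquad\text{whenever }k(x,y)>0. \tag{2.4}$$

Subtracting the Taylor expansions of $\phi(u)$ and $\phi(v)$ about $w$ shows that, for all $u,v,w\ge0$,

$$|\phi(u)-\phi(v)-\phi'(w)(u-v)|\le\frac L2(u-w)^2+\frac L2(v-w)^2 .$$

Take $u=\hat f(x)$, $v=f(y)$, $w=\bar f(x)$ and integrate against $k(x,y)\,dx\,dy$. The terms on the left are absolutely integrable, since $\phi'\circ\bar f$ is bounded. By (2.1), $\phi(u)$ integrates to $\hat\theta$ and $\phi(v)$ integrates to $\theta$. With

$$\psi_n(y):=\int k(x,y)\phi'(\bar f(x))dx,$$

the term $\phi'(w)u$ integrates to $\int\phi'(\bar f(x))\hat f(x)dx=n^{-1}\sum_i\psi_n(X_i)$, and $\phi'(w)v$ integrates to $E\psi_n(X_1)$. Using (2.4) on the right, we arrive at

$$\bigl|\hat\theta-\theta-n^{-1/2}Z_n(\psi_n)\bigr|\le\frac L2\int(\hat f(x)-\bar f(x))^2dx+2Lh^2\|g\|_2^2. \tag{2.5}$$

Two variance bounds finish the proof. First, by independence and (2.2),

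$$E\int(\hat f(x)-\bar f(x))^2dx=\frac1n\int\operatorname{var}(k(x,X_1))dx\le\frac1nE\int k(x,X_1)^2dx\le\frac c{nh}.$$

Secondly, let $\psi:=\phi'\circ f$. From (1.2), (2.1) and (2.4) we have $|\psi_n-\psi|\le2Lhg$, so

$$E\bigl(Z_n(\psi_n)-Z_n(\psi)\bigr)^2=\operatorname{var}\bigl((\psi_n-\psi)(X_1)\bigr)\le4L^2h^2\|f\|_\infty\|g\|_2^2 .$$

Together with (2.5) these yield

$$E\bigl|\sqrt n(\hat\theta-\theta)-Z_n(\psi)\bigr|\le L\left(\frac c{2\sqrt n\,h}+2\sqrt n\,h^2\|g\|_2^2+2h\|f\|_\infty^{1/2}\|g\|_2\right). \tag{2.6}$$

The right hand side tends to $0$. The variables $\psi(X_i)$ are independent, identically distributed and bounded, so $Z_n(\psi)\to_{\rm distr}N(0,\sigma^2)$ by the classical central limit theorem. The assertion follows from Slutsky's lemma. □

After his proof Grübel observes that a supremum norm bound on $\psi_n-\psi$ misses the cancellation in $Z_n(\psi_n-\psi)$. As $\psi_n$ does not depend on the data, the variance captures this cancellation. This is why no uniformity over a class of functions is required.

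We turn to kernel estimators. Let $K$ be a probability density that vanishes outside $[-1,1]$, and put

$$\tilde f_{nh}(x):=\frac1{nh}\sum_{i=1}^nK\left(\frac{x-X_i}h\right),\qquad\tilde\theta_{nh}:=\int\phi(\tilde f_{nh}(x))dx.$$

We assume $\int K^2<\infty$. Grübel uses this tacitly when he bounds the integrated variance, and it cannot be dropped: without it $\tilde\theta_{nh}=\infty$ for $\phi(u)=u^2$. His smoothness condition in the kernel case is that $f$ is differentiable and that, for some $\delta>0$ and some integrable $g_1$,

$$|f'(z)-f'(y)|\le|z-y|\,g_1(y)\qquad\text{whenever }|z-y|<\delta. \tag{2.7}$$

The next result contains his Theorem 2.2.

**THEOREM 2.2.** *Let $\phi$ satisfy (1.2), and let $f$ be bounded and satisfy either (2.3) or (2.7). Let $K$ be a square integrable probability density, not necessarily symmetric, that vanishes outside $[-1,1]$. If $nh_n^4\to0$ and $nh_n^2\to\infty$, then*

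$$\sqrt n(\tilde\theta_{nh_n}-\theta)\to_{\rm distr}N(0,\sigma^2),\qquad\sigma^2=\operatorname{var}(\phi'(f(X_1))).$$

**PROOF.** The weights $k_h(x,y)=h^{-1}K((x-y)/h)$ satisfy (2.1) and (2.2) with $c=\int K^2$. Under (2.3) the assertion is thus a case of Theorem 2.1.

It remains to confirm that (2.7) implies (2.3). If $0<b-a<\delta$, then (2.7) gives $|f'(b)-f'(a)|\le(b-a)g_1(x)$ for every $x\in[a,b]$. Averaging over $x$ we get $|f'(b)-f'(a)|\le\int_a^bg_1$, and by subdivision this holds for all $a<b$. At some point of $[y,y+1]$ the derivative $f'$ equals $f(y+1)-f(y)$. Throughout $[y-1,y+1]$, therefore, $|f'|$ is at most

$$g(y):=f(y)+f(y+1)+\int_{y-1}^{y+1}g_1(x)dx.$$

This function is bounded and integrable, hence square integrable, and the mean value theorem gives (2.3) with $\delta=1$. □

## 3. Discussion

Inequality (2.6) holds for every $n$ and every $h<\delta/2$. Its first two terms account for the two restrictions on $h_n$, and both reflect an actual bias. For histograms and $\phi(u)=u^2$ the calculation leading to (2.5) gives the identity

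$$\hat\theta-\theta=n^{-1/2}Z_n(\psi_n)+\int(\hat f-\bar f)^2-\int(f-\bar f)^2 .$$

The first integral has mean $(nh)^{-1}-n^{-1}\int\bar f^2$. For the triangular density $f(x)=\max(1-|x|,0)$, each cell on which $f$ is linear with slope $\pm1$ contributes $h^3/12$ to the second integral. The cells containing one of the three corners contribute $O(h^3)$. Thus, as $h\to0$,

$$E\hat\theta-\theta=\frac1{nh}-\frac{h^2}6+O(h^3+n^{-1}).$$

The product of $1/(\sqrt nh)$ and $\sqrt nh^2$ is $h$, so the smaller of the two tends to $0$. In this example, then, among sequences $h_n\to0$, the left hand side of (2.6) tends to $0$ only if $nh_n^4\to0$ and $nh_n^2\to\infty$. Cattaneo and Jansson (2022) analyse the corresponding two biases for kernel estimators of $\int f^2$.

There is a simple reason why the kernel need not be symmetric. Translating $K$ translates $\tilde f_{nh}$, which can create a pointwise bias of order $h$, but it leaves $\tilde\theta_{nh}$ unchanged. An argument that compares $\tilde f_{nh}(x)$ with $f(x)$ has to recover this cancellation afterwards. In the two-point comparison it is built in through (2.1).

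The proof does use that the weights are nonnegative and that $\phi'$ is Lipschitz down to $0$. Like Grübel's theorems, ours therefore do not cover kernels that take negative values, or the entropy functional with $\phi(u)=-u\log u$.
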